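# THE SIZE OF SEMIDEFINITE DUALS IN NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that convex polynomial programs do not in general have semidefinite duals of polynomial size. For every large $N$, a random construction gives a polynomial of degree 10 in $N$ variables whose Hessian is everywhere at least the identity. Any semidefinite program that gives its minimum over boxes, with the bounds entering affinely as they do in linear programming, needs matrices of order at least $2^{cN^{2/5}}$. This remains true if a duality gap of $cN$ is allowed. The same bound holds for semidefinite representations of the epigraph, and of a smooth convex body defined by one concave polynomial of degree 10.

**Introduction.** The dual of a linear program is a linear program of the same size, and Dorn [1] obtained a dual of equal economy for convex quadratic programs. Wolfe [2] gave a dual for general convex programs. Mangasarian [3] showed that, given enough curvature, its solutions also solve the primal problem. Wolfe's dual is small, but in general it is not a convex program. It is natural to ask whether the curvature that restores the converse theorem also restores the rest of Dorn's theory, namely a small dual in a standard convex form. Today the standard form is the semidefinite program, which includes linear, convex quadratic and second-order cone programs.

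Earlier work on this question concerns existence. Nemirovski [4] asked which convex semialgebraic sets are projections of feasible sets of semidefinite programs. Scheiderer [5] showed that not all are, and a recent preprint [6] gives a hyperbolicity cone that is not. Curvature removes the obstruction: compact convex semialgebraic sets with smooth, positively curved boundary are such projections by a theorem of Helton and Nie [7], and second-order cones suffice for them [8]. These theorems give no polynomial bound on the size. Such a bound is known for sos-convex polynomials of fixed degree [7]. Not every convex polynomial is sos-convex [9], but that rules out only one particular representation.

The present paper rules out all small representations, already in degree 10. Superpolynomial lower bounds for arbitrary semidefinite representations were first proved by Lee, Raghavendra and Steurer [10], for polytopes of NP-hard problems. The programs here are smooth and strongly convex, and they can be solved to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$, as can all convex polynomial programs with linear constraints [11]. I know of no earlier superpolynomial bound for convex polynomials of fixed degree. Degrees 4, 6 and 8 are left open, and the exponent $2/5$ is not claimed to be best possible.

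A prime denotes transposition, and $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. For a set $t$ of indices, $x_t$ is the corresponding subvector and $x^t$ is the product of its components. The symbol $\mathbb E$ denotes the average over independent uniform signs. For a scalar or matrix function $F$ on $\{-1,1\}^n$, put $\|F\|_p=(\mathbb E|F|^p)^{1/p}$ and $\|F\|=\|F\|_2$. The degree of $F$ is its degree as a multilinear polynomial. The operator $T_\alpha$ multiplies each monomial of degree $j$ by $\alpha^j$. For $0\le\alpha\le1$, it averages $F$ over multiplication of the coordinates by independent signs of mean $\alpha$.

A *semidefinite program of order $r$* has an affine objective, any number of variables and linear equations, and one linear matrix inequality of order $r$. Several inequalities are counted as one block diagonal inequality. Arbitrary real coefficients are allowed.

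**The Classical Duality Theorems** ([2], [3]). *Let $\varphi$ be convex and the components of $g$ concave, all twice continuously differentiable. Consider*

$$\text{Minimize }\varphi(z)\quad\text{subject to }g(z)\ge0, \tag{1}$$

$$\text{Maximize }\varphi(z)-u'g(z)\quad\text{subject to }\nabla\varphi(z)=\nabla u'g(z),\ \ u\ge0. \tag{2}$$

*Under the Kuhn–Tucker constraint qualification, a solution of (1) extends to a solution of (2). A solution of (2) at which the Hessian of $\varphi-u'g$ in $z$ is nonsingular yields a solution of (1). In both cases the extrema agree.*

Take the box constraints

$$z-a^-\ge0,\qquad a^+-z\ge0,\qquad\text{where }-1\le a_i^-\le a_i^+\le1, \tag{3}$$

and put $a=(a^-,a^+)$. The vector $a$ appears in (2) only in the objective, and it appears affinely. Accordingly, a semidefinite program depending on $a$ is said to be in *dual form* if it is a maximization in which $a$ enters only the coefficients of the objective, affinely. It is in *primal form* if it is a minimization in which $a$ enters only the constant terms, affinely. For quadratic $\varphi$, Dorn's dual can be written in dual form with order $3N+1$.

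**The Size Theorem.** *There is a constant $c>0$ such that, for every sufficiently large $N$, some polynomial $\varphi$ of degree 10 in $N$ variables has the following properties.*

*(i) $\nabla^2\varphi\succeq I$ on $\mathbb R^N$, and $|\varphi|\le N/c$ on $[-1,1]^N$.*

*(ii) Suppose a semidefinite program of order $r$, in dual or in primal form, has for every $a$ in (3) an optimal value within $cN$ of the minimum of $\varphi$ subject to (3). Then*

$$r\ge2^{cN^{2/5}}. \tag{4}$$

*In particular, (4) holds for every semidefinite representation of the epigraph of $\varphi$.*

The proof follows the general plan of [10]. A small program would express the tangent inequality for $\varphi$, after slight smoothing, approximately as a sum of squares of low degree. We construct a linear functional that is nonnegative on such squares and negative on the tangent inequality. It imitates the joint distribution of two nearby points, each of which separately is exactly uniform. This exactness is what controls the errors of approximation.

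The constants are chosen in the order $\beta,\sigma,q,d$, and then $n$ tends to infinity.

**The Polynomial.** Call $1,\dots,n$ *sites*. A *block* $b$ is a list of $5q$ distinct sites, cut into $q$ quintuples $t$, each with a sign $\varepsilon_t$. Put

$$f_b(x)=q^{-1/2}\sum_{t\in b}\varepsilon_tx^t .$$

Given $m=dn$ blocks, let $x\in\mathbb R^n$, $w\in\mathbb R^m$, $\mu=|x|^2/n$ and $\nu=|w|^2/m$. Define

$$\pi=\frac{10}{q}\sum_b\sum_{t\in b}(1+|x_t|^2)^5+10m(1+\mu+\nu)^5+q^{-4}\sum_b(|x_b|^2+w_b^2)^4,$$

$$\varphi(x,w)=\pi(x,w)-\sum_bw_bf_b(x). \tag{5}$$

**Lemma 1.** *For every $q$ there are an integer $d$ and a number $c_1>0$ such that, for all large $n$, the blocks can be chosen so that $\nabla^2\varphi\succeq I$ everywhere and*

$$\text{any } j\le c_1n+1\text{ blocks cover at least }(5q-1.1)j\text{ sites.} \tag{6}$$

*Proof:* We separate light and heavy coordinates, in the manner of [12]. Let $\dot f_b,\ddot f_b$ be the first two derivatives of $f_b$ at $x$ in a direction $v$. Let $v_{b,1}\ge v_{b,2}$ be the two largest values of $|v_i|$ in $b$.

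Choose $R=R(q)\ge1$ so that $q^{-4}(|x_b|^2+w_b^2)^4-w_bf_b$ has positive semidefinite Hessian whenever $|x_b|^2+w_b^2>R^2$. This is possible because $w_bf_b$ has degree 6.

If instead $|x_b|^2+w_b^2\le R^2$, and $t$ is the quintuple containing the largest $|v_i|$, then

$$|\dot f_b|\le q^{-1/2}|x_t|^4v_{b,1}+O_q(v_{b,2}),\qquad |w_b\ddot f_b|=O_q(v_{b,1}v_{b,2}).$$

In that case, for some $\Gamma=\Gamma(q)\ge1$,

$$\dot f_b^2+|w_b\ddot f_b|\le\frac3q\sum_{t\in b}(1+|x_t|^2)^4|v_t|^2+\Gamma v_{b,2}^2. \tag{7}$$

Put $\eta=1/(2\Gamma)$, $\delta=(\eta/(25eq^2))^2$ and $L^2=q/(\delta\eta)$. Choose the blocks and signs independently and uniformly. For large $d$, and then small $c_1$, with probability tending to one we have (6) and the following two properties.

(a) A set of $s\le\delta n$ sites meets at most $\eta ds$ blocks in two or more sites.

(b) For all $x\in[-R,R]^n$ and $v\in[-L,L]^n$, with $\tau=|v|^2/n$,

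$$\frac1m\sum_b\dot f_b^2\le50\tau\mu^4+R^{-2},\qquad \frac1m\sum_b\ddot f_b^2\le800\tau^2\mu^3+R^{-2}.$$

For (6), expose the sites of $j$ blocks one at a time. Each repeats an earlier site with conditional probability at most $5qj/n$. The probability of failure is therefore at most

$$\sum_{j\le c_1n+1}\binom mj2^{5qj}(5qj/n)^{1.1j}\le\sum_{j\le c_1n+1}\big[O_{q,d}(1)\,(j/n)^{0.1}\big]^j=o(1).$$

For (a), one block meets a given set of size $s$ twice with probability at most $25q^2s^2/n^2$. If $\eta d\ge4$, the probability of failure is at most

$$\sum_{s\le\delta n}\binom ns\Big(\frac{25eq^2s}{\eta n}\Big)^{\eta ds}\le\sum_{s\le\delta n}(es/n)^s=o(1).$$

For (b), the random signs remove the cross terms between quintuples from the expectations. The first and second derivatives of $x^t$ have 5 and 20 terms. Sampling distinct rather than independent sites costs at most a factor 2. Thus the expectations are at most $50\tau\mu^4$ and $800\tau^2\mu^3$. The summands and these bounds are bounded and Lipschitz in the maximum norm, with constants depending only on $q$. Hoeffding's inequality on a grid of $e^{O_q(n)}$ points gives (b) when $d$ is large.

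Fix such blocks, a point $(x,w)$ and a direction $(v,u)$. Put

$$\alpha_1=\frac1q\sum_b\sum_{t\in b}(1+|x_t|^2)^4|v_t|^2,\qquad \alpha_2=(1+\mu+\nu)^4(d|v|^2+|u|^2).$$

The first two terms of $\pi$ have second derivative at least $100(\alpha_1+\alpha_2)$. The last term is convex, and it absorbs $-w_bf_b$ for the blocks with $|x_b|^2+w_b^2>R^2$. It suffices to prove, for the sum over the remaining blocks, that

$$\sum|2u_b\dot f_b+w_b\ddot f_b|\le83(\alpha_1+\alpha_2). \tag{8}$$

This is trivial if $v=0$. Otherwise scale $(v,u)$ so that

$$\frac1q\sum_b|v_b|^2+d|v|^2=m .$$

Then $m\le\alpha_1+\alpha_2$ and $|v|^2\le n$. Call a remaining block *light* if $v_{b,1}\le L$, and *heavy* otherwise.

For the light blocks, apply (b) after replacing by zero all $x_i$ with $|x_i|>R$ and all $v_i$ with $|v_i|>L$. On these blocks $\sum w_b^2\le m\min(\nu,R^2)$. Since $m\tau=d|v|^2$, we obtain, using the Cauchy–Schwarz inequality for the second sum,

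$$\sum_{\rm light}\dot f_b^2\le50\alpha_2+m,\qquad\sum_{\rm light}|w_b\ddot f_b|\le29\alpha_2+m .$$

There are at most $qm/L^2$ heavy blocks. Rank the sites by decreasing $|v_i|$. By (a) and summation by parts, the blocks whose second site has rank at most $\delta n$ contribute at most $\eta d|v|^2\le\eta m$ to $\sum v_{b,2}^2$. Every other block has $v_{b,2}^2\le1/\delta$. Hence $\sum_{\rm heavy}v_{b,2}^2\le2\eta m$, and (7) gives

$$\sum_{\rm heavy}(\dot f_b^2+|w_b\ddot f_b|)\le3\alpha_1+m .$$

Adding these bounds and using $|2u_b\dot f_b|\le u_b^2+\dot f_b^2$ proves (8). ∎

**A Coupling on One Block.** Let $\sigma=2^{1-\ell}$ with $\ell\ge2$ an integer, and let $\rho=1-\sigma$. Give each site $1+\ell$ independent uniform signs: a sign $y_i$ and $\ell$ auxiliary signs. Put $\zeta_i=-1$ if all its auxiliary signs are negative, and $\zeta_i=1$ otherwise. Set $x_i=y_i\zeta_i$. Then $\mathbb E\zeta_i=\rho$, and each of $x,y$ separately is uniform and independent of the auxiliary signs. Conditioning on a set $S$ of sites means conditioning on all their signs.

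A *character* is plus or minus a product of some of the independent signs. It *involves* the sites from which its factors come. A *parity density* on a block is a sum $\sum_{\chi\in G}\chi$, where $G$ is a group of characters on the block in which every element other than 1 involves at least three sites.

**Lemma 2.** *If $q$ is large in terms of $\sigma$, each block carries a convex combination $p_b$ of parity densities such that, for every set $S$ of at most two sites,*

$$\mathbb E[p_b\mid x,S]=\mathbb E[p_b\mid y,S]=1, \tag{9}$$

*and*

$$\mathbb E[p_bf_b(x)f_b(y)]\le15/16. \tag{10}$$

*Proof:* We give $f_b(y)$ a drift whose sign is hidden, as in Kyle's model of an informed trader [13]. Number the quintuples $t=1,\dots,q$, and put $Y_t=\varepsilon_ty^t$. Let $P(\zeta_t)$ be the probability of the pattern $\zeta_t$, and define

$$\gamma_t=\frac1{32P(\zeta_t)}\sum_{J\subset t,\ |J|\le2}\rho^{|J|}\zeta^J .$$

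For $J\subset t$, the average $\mathbb E[\gamma_t\zeta^J]$ is $\rho^{|J|}$ if $|J|\le2$, and zero otherwise. Removing at most two sites from a quintuple leaves at least three. Since $Y_t=\varepsilon_tx^t\zeta^t$, it follows that for $|S|\le2$

$$\mathbb E[\gamma_t\mid y,S]=1,\qquad\mathbb E[Y_t\gamma_t\mid x,S]=0. \tag{11}$$

Let $\kappa=1/(2\sqrt q)$ and $s=\pm1$. Define

$$\lambda_0=0,\qquad\lambda_t=\lambda_{t-1}+\kappa(1-\lambda_{t-1}^2)Y_t,\qquad e_t=\kappa(s-\lambda_{t-1}).$$

Then

$$1+s\lambda_t=(1+s\lambda_{t-1})(1+e_tY_t). \tag{12}$$

By induction, $|\lambda_t|\le1$ and $|e_t|\le q^{-1/2}$. Set

$$p^{(s)}=\prod_{t=1}^q(1+e_tY_t\gamma_t),\qquad p_b=\tfrac12\big(p^{(1)}+p^{(-1)}\big).$$

All factors are positive when $q$ is large.

Given $x$ and $S$, average over the quintuples in reverse order. The coefficient $e_t$ depends only on earlier quintuples, so (11) gives $\mathbb E[p^{(s)}\mid x,S]=1$. Given $y$, all the $e_t$ are fixed, and (11), (12) give $\mathbb E[p^{(s)}\mid y,S]=1+s\lambda_q$. This proves (9).

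Now choose $s$ uniformly and draw the signs with density $p^{(s)}$. Both $f_b(x)$ and $f_b(y)$ have second moment 1. Since $\mathbb E\lambda_t^2\le\kappa^2q=1/4$, the mean of $s(f_b(y)-f_b(x))$ is

$$\mathbb E[\lambda_qf_b(y)]=\frac\kappa{\sqrt q}\sum_t\mathbb E(1-\lambda_{t-1}^2)\ge\frac38 .$$

The second moment of $f_b(y)-f_b(x)$ is therefore at least $9/64$, which gives (10).

It remains to decompose $p_b$. For $a\in\{-1,1\}^q$, evaluate $e_t$ and $\lambda_q$ at $Y=a$, and put $\theta_t=e_ta_t/(1+e_ta_t)$. By (12),

$$p^{(s)}=\sum_a2^{-q}(1+s\lambda_q(a))\prod_t(1+a_tY_t)\big(1+\theta_t(\gamma_t-1)\big).$$

The weights are nonnegative and sum to one. By (11), $\gamma_t-1$ is a linear combination of characters in the auxiliary signs of $t$, each involving at least three sites. Its coefficients depend only on $\sigma$, whereas $\theta_t=O(q^{-1/2})$. So for large $q$, the factor $1+\theta_t(\gamma_t-1)$ is a convex combination of 1 and functions $1+\chi_t$ with such characters $\chi_t$. Each $Y_t$ involves five sites through the signs $y_i$, and the quintuples are disjoint. Every resulting product is therefore a parity density. ∎

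**The Separating Functional.** Take blocks as in Lemma 1. Let $h=\lfloor c_1n\rfloor$ and $K=\lfloor h/10\rfloor$. For any function $F$ of the signs, define

$$\widetilde{\mathbb E}F=\sum_{|H|\le h}\mathbb E\Big[F\prod_{b\in H}(p_b-1)\Big], \tag{13}$$

where $H$ runs over families of blocks. The positivity argument below is that of Grigoriev [14] and Schoenebeck [15]. Functionals built from general pairwise uniform local distributions appear in [16]. Here we also need the exact identities (14).

**Lemma 3.** *We have $\widetilde{\mathbb E}F^2\ge0$ whenever $F$ is a linear combination of characters involving at most $2K$ sites each. For every function $G$ on $\{-1,1\}^n$,*

$$\widetilde{\mathbb E}G(x)=\widetilde{\mathbb E}G(y)=\mathbb EG,\qquad \widetilde{\mathbb E}[x_iG(y)]=\rho\,\mathbb E[y_iG(y)]. \tag{14}$$

*Moreover, for every block,*

$$\widetilde{\mathbb E}[f_b(x)f_b(y)]\le15/16. \tag{15}$$

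*Proof:* In a family of $j\le h+1$ blocks, call a site *shared* if it belongs to at least two of them, and *private* if it belongs to exactly one. By (6), there are at most $2.2j$ incidences of blocks with shared sites. So a nonempty family contains a *loose* block, meaning one with at most two shared sites.

If $j\ge2$, there are two loose blocks. Indeed, if a loose block has no shared site, remove it and apply the preceding observation to the rest. If it has a shared site and is the only loose block, then $1+3(j-1)\le2.2j$. This forces $j=2$, and then both blocks have the same shared sites, a contradiction.

Consider a term of (13) with $H$ nonempty and $F=G(x)$. Fix $x$, and average over the auxiliary signs of the private sites of a loose block. The term vanishes by (9). The same argument applies to $G(y)$. For $x_iG(y)=\zeta_iy_iG(y)$, fix $y$ and use a loose block of which $i$ is not a private site. If $|H|=1$, use (9) with $S=\{i\}$ instead. This proves (14).

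For $F=f_b(x)f_b(y)$ and $H\not\subset\{b\}$, the family $H\cup\{b\}$ has a loose block other than $b$. Averaging over its private sites makes the term vanish. The two remaining terms sum to the left side of (10), proving (15).

Expression (13) is affine in each $p_b$ separately. To prove positivity, we may therefore assume that each $p_b$ is a parity density, with group $G_b$. A *derivation* of a character $\chi$ is a choice of elements $\chi_b\in G_b$, at most $h$ of them different from 1, with product $\pm\chi$. The number of nontrivial elements is its *length*. Then $\widetilde{\mathbb E}\chi$ is the sum of the signs of all derivations of $\chi$.

A derivation of length $j$ involves at least $3j-2.2j=0.8j$ private sites, and these survive in the product. If $\chi$ involves at most $4K$ sites, its derivations therefore have length at most $5K$. The product of two of them is a derivation of 1 of length at most $10K\le h$, and so is trivial. Thus $\chi$ has at most one derivation.

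For characters involving at most $2K$ sites, write $\chi\sim\chi_1$ if $\chi\chi_1$ has a derivation. Multiplying derivations shows that this is an equivalence relation and that, within a class,

$$\widetilde{\mathbb E}[\chi_1\chi_2]=\widetilde{\mathbb E}[\chi_1\chi]\ \widetilde{\mathbb E}[\chi\chi_2].$$

The matrix $(\widetilde{\mathbb E}[\chi_1\chi_2])$ is thus block diagonal, with positive semidefinite blocks of rank one. ∎

By the Cauchy–Schwarz inequality for $\widetilde{\mathbb E}$ and (14), scalar or matrix functions $F,G$ of degree at most $2K$ satisfy

$$\big|\widetilde{\mathbb E}\operatorname{tr}F(x)G(y)\big|\le\|F\|\,\|G\|. \tag{16}$$

For $0<\beta\le1$ and $x\in\{-1,1\}^n$, let $z(x)$ be the point $(x,w)$ with $w_b=\beta f_b(x)$. Define

$$\Delta(x,y)=\varphi(z(x))-\varphi(z(y))-\nabla\varphi(z(y))'(z(x)-z(y)). \tag{17}$$

It is nonnegative by convexity, and it has degree at most 50 in each argument. Let $\Lambda F$ be the result of applying $T_\rho$ to each argument of $F(x,y)$ and then applying $\widetilde{\mathbb E}$.

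**Lemma 4.** *There are absolute constants $\beta,\sigma>0$ such that, with $q$ as in Lemma 2 and $n$ large, $\Lambda\Delta\le-\beta m/32$.*

*Proof:* By (14), the first two terms of (17) cancel under $\Lambda$, and $\Lambda[x_iG(y)]=\rho^3\mathbb E[y_iG(y)]$. Since $T_\rho f_b=\rho^5f_b$, (15) gives $\Lambda[f_b(x)f_b(y)]\le15/16$. Use $\partial\varphi/\partial w_b=\partial\pi/\partial w_b-f_b$, together with (16) and $\|f_b\|=1$. We obtain

$$\Lambda\Delta\le(1-\rho^3)\,\mathbb E[y'\nabla_x\varphi]+2\beta\sum_b\Big\|\frac{\partial\pi}{\partial w_b}\Big\|-\frac{\beta m}{16},$$

with all derivatives evaluated at $z(y)$. At that point

$$y'\nabla_x\varphi=500\cdot6^4m+100m(2+\nu)^4+40\sum_b(5+w_b^2/q)^3-5\sum_bw_bf_b,$$

$$\frac{\partial\pi}{\partial w_b}=\beta f_b\Big[100(2+\nu)^4+\frac8q(5+w_b^2/q)^3\Big].$$

Each $f_b(y)$ is a normalized sum of independent signs, so its moments of any fixed order are bounded independently of $q$. By Minkowski's inequality the same holds for $\nu=\beta^2m^{-1}\sum f_b^2$. Hence

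$$\Lambda\Delta\le m(C\sigma+C\beta^2-\beta/16),$$

where $C\ge1$ does not depend on $\beta,\sigma,q,d$ or $n$. Take $\beta=1/(64C)$, and take $\ell$ so large that $C\sigma\le\beta/64$. ∎

From now on $\beta,\sigma,q,d$ are fixed.

**Smoothing Semidefinite Matrices.** The next lemma plays the part of the approximation by low-degree squares in [10]. Its error is exponentially small in a power of the degree, even when $\rho$ is close to 1. Approximations of such accuracy were used for linear programs in [17].

**Lemma 5.** *There is $c_2=c_2(\sigma)>0$ such that the following holds for all sufficiently large $K$ and all $n,r$. Let $A(x)$ be symmetric matrices of order $r$ with $0\preceq A(x)\preceq I$ on $\{-1,1\}^n$. Then some finite sum $S_A$ of squares of symmetric matrix polynomials of degree at most $K$ satisfies*

$$\|T_\rho A-S_A\|\le r^2\,2^{-c_2K^{2/5}}. \tag{18}$$

*Proof:* Let $k$ be the largest integer with $k(2k/\sigma)^{3/2}\le K$. Put $\theta=\rho^{1/k}$, so that $1-\theta\ge\sigma/k$, and write $T=T_\theta$. Define

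$$A_0=A,\qquad U_j=A_j^{1/2},\qquad Q_j=TU_j,\qquad A_{j+1}=TA_j-Q_j^2 .$$

For a point $y$, let $\mathbb E_y$ denote the average over $x$ that defines $T$ at $y$. Then $A_{j+1}(y)=\mathbb E_y(U_j(x)-Q_j(y))^2$. Thus $0\preceq A_{j+1}\preceq TA_j\preceq I$, and

$$T_\rho A=A_k+\sum_{j<k}T^{k-1-j}(Q_j^2). \tag{19}$$

We first show that $A_k$ is small. For positive semidefinite $U,V$,

$$|(U-V)^2|\le|U^2-V^2|. \tag{20}$$

This is a case of the Birman–Koplienko–Solomyak inequality; see [18]. To verify it, diagonalize $U-V$, with eigenvalues $\lambda_i$. The diagonal entries of $U^2-V^2$ are then $\lambda_i(U+V)_{ii}$, and $(U+V)_{ii}\ge|\lambda_i|$.

Take $V=(TA_j(y))^{1/2}$. Then

$$\mathbb E_y(U_j(x)-V)^2=A_{j+1}(y)+(Q_j(y)-V)^2\succeq A_{j+1}(y).$$

The Frobenius norm is monotone on positive semidefinite matrices. Jensen's inequality and (20) therefore give

$$|A_{j+1}(y)|^2\le\mathbb E_y|A_j(x)-TA_j(y)|^2 .$$

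Averaging over $y$ yields $\|A_{j+1}\|^2\le\|A_j\|^2-\|TA_j\|^2$. We also have $\|A_{j+1}\|^2\le\|TA_j\|^2$. Adding the two inequalities gives $2\|A_{j+1}\|^2\le\|A_j\|^2$, so

$$\|A_k\|\le\sqrt r\,2^{-k/2}. \tag{21}$$

Next we approximate $Q_j$ in the norm $\|\cdot\|_4$. We use complex values of the smoothing parameter, a device found in [19], [20]. For complex $a,b,\alpha$ and one uniform sign $x_1$,

$$\mathbb E|a+\alpha bx_1|^4=|a|^4+|\alpha b|^4+4|\alpha ab|^2+2\operatorname{Re}\big[\alpha^2(\bar ab)^2\big].$$

This is at most its value at $\alpha=1$ whenever $|1-\alpha^2|\le2(1-|\alpha|^2)$. Applying this to one coordinate at a time shows that $T_\alpha$ is a contraction for $\|\cdot\|_4$ on complex scalar functions whenever

$$\Big|\arg\frac{1+\alpha}{1-\alpha}\Big|\le\frac\pi3 .$$

Define $\alpha(\xi)$ on the unit disc by

$$\frac{1+\alpha(\xi)}{1-\alpha(\xi)}=\Big(\frac{1+\xi}{1-\xi}\Big)^{2/3}.$$

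It is holomorphic, takes values in this region, has real Taylor coefficients, and vanishes at 0. In the expansion $T_{\alpha(\xi)}U_j=\sum_i\xi^iU_{j,i}$, each $U_{j,i}$ is therefore a real symmetric matrix polynomial of degree at most $i$. The entries of $U_j$ are bounded by 1, so by Cauchy's formula each entry of $U_{j,i}$ has $\|\cdot\|_4$ at most 1.

The point $\xi_0\in(0,1)$ with $\alpha(\xi_0)=\theta$ satisfies $1-\xi_0\ge\omega$, where $\omega=(\sigma/2k)^{3/2}$. Put $P_j=\sum_{i\le K}\xi_0^iU_{j,i}$. Since $\omega K\ge k$,

$$\|Q_j-P_j\|_4\le re^{-k}/\omega .$$

For large $k$, Hölder's inequality now gives $\|Q_j^2-P_j^2\|\le3r^2e^{-k}/\omega$.

Set $S_A=\sum_{j<k}T^{k-1-j}(P_j^2)$. It has the required form, because $T$ averages over sign changes of the variables. By (19) and (21), the error is at most $\sqrt r\,2^{-k/2}+3kr^2e^{-k}/\omega$. As $k$ is of order $K^{2/5}$, this proves (18). ∎

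Say that a function of $(x,y)$ *factors in order $r$* if it equals $\operatorname{tr}A(x)B(y)$ for positive semidefinite matrices of order $r$. Adding a nonnegative function of $x$ alone, or of $y$ alone, increases the order by at most one.

**Lemma 6.** *There is $c_3>0$ such that, for large $n$, if $0\le\tau\le\beta m/64$ and $\Delta+\tau$ factors in order $r$, then $r\ge2^{c_3n^{2/5}}$.*

*Proof:* By (5) and (17), $\Delta+\tau\le C_1m$ for a constant $C_1$. We first rescale the factors, as in [21]. Restrict them to the span of the ranges of the $A(x)$, which does not increase $r$. After a congruence, the matrix of greatest determinant in the convex hull of the $A(x)$ is $I$. Maximality gives $\operatorname{tr}A(x)\le r$, and membership of $I$ in the hull gives $\operatorname{tr}B(y)\le C_1m$. Dividing by these bounds, we may write

$$\Delta+\tau=C_1mr\operatorname{tr}A(x)B(y),\qquad0\preceq A,B\preceq I .$$

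Let $\bar A,\bar B$ be the parts of degree at most $2K$ of $T_\rho A,T_\rho B$. Apply $T_\rho$ to both arguments of this identity, and discard the terms of degree above $2K$ in either argument. The left side has no such terms, so Lemma 4 gives

$$C_1mr\,\widetilde{\mathbb E}\operatorname{tr}\bar A(x)\bar B(y)=\Lambda\Delta+\tau\le-\beta m/64. \tag{22}$$

Let $\epsilon$ be the right side of (18). Since $K$ is of order $n$, there is nothing to prove if $\epsilon>1$. Otherwise take $S_A,S_B$ from Lemma 5. They have degree at most $2K$, so they lie within $\epsilon$ of $\bar A,\bar B$.

For symmetric $P,Q$ of degree at most $K$, we have $\operatorname{tr}P(x)^2Q(y)^2=|P(x)Q(y)|^2$. Each entry of $P(x)Q(y)$ is a combination of characters involving at most $2K$ sites. Lemma 3 therefore gives $\widetilde{\mathbb E}\operatorname{tr}S_A(x)S_B(y)\ge0$. By (16),

$$\widetilde{\mathbb E}\operatorname{tr}\bar A(x)\bar B(y)\ge-\epsilon\|\bar B\|-\epsilon\|S_A\|\ge-3\epsilon\sqrt r .$$

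Together with (22), this gives $r^{7/2}\ge\beta\,2^{c_2K^{2/5}}/(192C_1)$. ∎

**Proof of the Size Theorem.** Let $n=\lfloor N/(d+1)\rfloor$. Add to (5) the squares of the at most $d$ remaining variables, and set these variables to zero in $z(x)$. Replace $\varphi(z)$ by $\varphi(\sqrt q\,z)$ and $z(x)$ by $z(x)/\sqrt q$. The function $\Delta$ is unchanged, and all the points $z(x)$ now lie in $[-1,1]^N$. For small $c$, part (i) follows from Lemma 1 and (5). We also require $3cN\le\beta m/64$.

For part (ii) we use the factorization argument of Yannakakis, in its semidefinite form [22]. Let $\mathcal Z$ be a nonempty set defined by linear equations and an inequality $M(s)\succeq0$ of order $r$. Restrict $s$ to the affine hull of $\mathcal Z$, and compress $M$ to its range at a relative interior point. The resulting inequality $M_0(s)\succeq0$ still defines $\mathcal Z$ and is strictly feasible. By semidefinite duality, an affine function $\psi$ is nonnegative on $\mathcal Z$ exactly when, on that affine hull,

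$$\psi(s)=\operatorname{tr}M_0(s)B+\psi_0\qquad\text{for some }B\succeq0,\ \psi_0\ge0. \tag{23}$$

Thus the values of any family of such functions at any family of points of $\mathcal Z$ factor in order $r+1$.

Suppose first that the program is in primal form, and take $a^-=a^+=z$. Let $\mathcal Z$ consist of the triples $(z,\tau,s)$ such that $z\in[-1,1]^N$, the point $s$ is feasible for this $a$, and $\tau$ is its objective value. This set has a description of order $r+2N$. On it $\tau\ge\varphi(z)-cN$. If we put

$$\psi_y(z,\tau)=\tau-\varphi(z(y))-\nabla\varphi(z(y))'(z-z(y)), \tag{24}$$

then convexity gives $\psi_y+cN\ge0$ on $\mathcal Z$.

For every $x$, the set $\mathcal Z$ contains a point $(z(x),\tau_x,s_x)$ with $\tau_x\le\varphi(z(x))+2cN$. The value of $\psi_y+cN$ at this point is $\Delta(x,y)+3cN$ minus a nonnegative function of $x$. Hence $\Delta+3cN$ factors in order $r+2N+2$. Lemma 6 gives (4), after $c$ is decreased if necessary.

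Suppose next that the program is in dual form. Its optimal value is the least $\tau$ for which $\tau$ minus the objective is nonnegative on the feasible set. By (23), this condition consists of $B\succeq0$, $\psi_0\ge0$, and linear equations in $(a,\tau,B,\psi_0)$. The same value is thus given by a program in primal form of order at most $r+1$, and the preceding case applies.

Finally, a representation of the epigraph of order $r$ gives a program in primal form of order $r+2N$. ∎

**A Nonlinear Constraint.** The converse theorem of [3] also allows the curvature to come from an active constraint. The lower bound holds in that case too.

*There is $c_0>0$ such that, for all large $N$, some polynomial $g$ of degree 10 on $\mathbb R^{N+1}$ has the following properties. Its Hessian is negative definite everywhere, and $\mathcal K=\{g\ge0\}$ is a compact convex body with smooth, positively curved boundary and with the origin in its interior. Each of the following requires order at least $2^{c_0N^{2/5}}$:*

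*(i) a semidefinite representation of any set between $\mathcal K$ and $(1+c_0)\mathcal K$;*

*(ii) a semidefinite maximization problem in which a vector $p$ enters only the constant terms, affinely, and whose optimal value is $\min\{p'k: g(k)\ge0\}$ for every $p$.*

*Proof:* Take $\varphi$ and $c$ as above, and put $g(z,\tau)=\tau-\epsilon\tau^2-\varphi(z)$. For sufficiently small $\epsilon>0$, this function is positive at $k^0=(0,\varphi(0)+N)$ and at all the points $k_x=(z(x),\varphi(z(x))+cN)$. Since $g$ is strongly concave and somewhere positive, $\mathcal K$ is compact and its boundary is smooth and positively curved. It lies in the epigraph of $\varphi$, so the functions $\psi_y$ of (24) are nonnegative on it. We take dilations about $k^0$, which a final translation moves to the origin.

For (i), we have $\psi_y(k^0)=O(N)$ uniformly in $y$. For small $c_0$, therefore, $\psi_y\ge-c_0\psi_y(k^0)\ge-cN$ on the dilated body. The represented set contains every $k_x$, and $\psi_y(k_x)+cN=\Delta(x,y)+2cN$. Now apply (23) and Lemma 6.

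For (ii), let $\mathcal Z$ consist of the triples $(p,\lambda,s)$ such that $s$ is feasible for $p$ and has objective value $\lambda$. Each affine function $p'k_x-\lambda$ is nonnegative on $\mathcal Z$. For $p_y=(-\nabla\varphi(z(y)),1)$, the minimum over $\mathcal K$ is at least $\varphi(z(y))-\nabla\varphi(z(y))'z(y)$. So $\mathcal Z$ contains a point $(p_y,\lambda_y,s_y)$ with

$$\lambda_y\ge\varphi(z(y))-\nabla\varphi(z(y))'z(y)-cN .$$

Then $p_y'k_x-\lambda_y$ is $\Delta(x,y)+2cN$ minus a nonnegative function of $y$. Again (23) and Lemma 6 apply. ∎

By [7] and [8], the body $\mathcal K$ does have a finite semidefinite representation, and even one by second-order cones. The theorem shows that these existence results admit no size bound polynomial in the dimension, even for a single concave constraint of degree 10.
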